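# NONPARAMETRIC RECOVERY OF THE STRUCTURE AND NONLINEARITIES OF REGULAR BLOCK-ORIENTED SYSTEMS WITH GENERIC CHARACTERISTICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete-time system made of linear dynamic blocks and several memoryless nonlinear elements is identified from one bounded input and one output. The number of elements and their connections are unknown. Feedback and infinite memory are allowed. The system is assumed regular, i.e., it satisfies three first-order nondegeneracy conditions. Suppose that its characteristics have $p\ge2$ continuous derivatives, but $p+1$ on no interval. Then, among systems satisfying the first condition, its realization is minimal, and the minimal realization is unique up to renumbering, gains, offsets, loop transformations and certain polynomials. In a compact, uniformly stable class of Hölder smoothness $s>2$, with independent inputs and Gaussian output noise, the number of elements is estimated consistently. The characteristics are recovered on compact parts of their input ranges, up to such transformations and polynomials, at the optimal rate $n^{-s/(2s+1)}$. The statistical results hold on an open dense set of characteristics of regular systems.

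**Key Words**—System identification, block-oriented models, feedback, identifiability, nonparametric regression, rate of convergence.

## 1. Introduction

A block-oriented model describes a nonlinear process as an interconnection of linear dynamic blocks and memoryless nonlinear elements. Its value lies largely in the meaning of the individual blocks. Since the signals between them are not measured, one must ask whether the data determine the blocks at all, and how accurately.

Greblicki and Pawlak (1994) studied one nonlinear element, in cascade or in parallel with one linear block. Their Laguerre estimate recovers the characteristic up to an affine term, and they report the same rate of convergence as for a memoryless system. They regard these two connections as components of larger models, and close by suggesting that combinations of them can be treated too. In a general combination, however, nonlinear elements drive one another, and no regression on a single input value isolates a characteristic.

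Boyd and Chua (1983; 1985) proved that systems with one nonlinearity are unique up to scaling, delays and loop transformations. For several nonlinearities, linear approximations give partial information on the structure (Schoukens et al., 2015), and parametric methods exist for particular diagrams (Schoukens and Tiels, 2017). General interconnections have been treated with a known linear part (Hsu et al., 2008), or with a known graph and all nodes excited (Vizuete and Hendrickx, 2024).

Related uniqueness theorems concern neural networks with a given activation function (Albertini and Sontag, 1993; Fefferman, 1994; Kohn et al., 2026), and shallow static networks with unknown functions (arXiv:2612.09318). Horowitz and Mammen (2007) obtained the univariate rate for the overall regression in nested models of known architecture. They conjectured it for the components, and regarded the case of a covariate entering along several paths as very hard. In a dynamic system, that case is the usual one.

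In this paper, the interconnection is unknown, and is restricted only by stability, the absence of algebraic loops, and the regularity conditions of Sec. 2. Theorem 1 is a counterpart of the Boyd–Chua theorem for any number of elements with rough characteristics. Beyond the classical transformations, the only ambiguity is a polynomial one, and it is determined by the linear part. Theorem 2 shows that, near every such system and within a compact stable class, the blocks depend on the input-output map in a Lipschitz way. Theorem 3 gives the rate of a memoryless system. Unlike Greblicki and Pawlak (1994), we need a bounded input and more than two derivatives.

Reading a network from its singularities is an idea of Fefferman (1994), who used complex poles. The averaging in Lemma 1 is standard in the theory of functional equations (Járai, 2005). For sums of ridge functions, polynomial ambiguities are known from Buhmann and Pinkus (1999), and closed range theorems from Boman (1984).

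## 2. Preliminaries

Let $I$ be a bounded open interval, and give $\mathcal X=I^{\mathbb Z}$ the product topology. A system $\theta$ with $r$ nonlinear elements, input $x\in\mathcal X$ and output $y$ is described by

$$v_{j,t}=b_j+\sum_{i=0}^r\sum_{\tau\ge0}k_{ji}(\tau)w_{i,t-\tau},\qquad j=1,\dots,r+1,\tag{1}$$

$$w_{0,t}=x_t,\qquad w_{j,t}=m_j(v_{j,t})\quad(1\le j\le r),\qquad y_t=v_{r+1,t}.\tag{2}$$

We call $(k,b)$ the *linear part*. The impulse responses are summable, and $k_{ji}(0)=0$ for $i\ge j$, which excludes algebraic loops. The signals are assumed to be causal, shift-invariant, continuous functions on the closure of $\mathcal X$. We write $F_\theta(x)=y_0$, and $R_j$ for the range of $v_{j,0}$ on $\mathcal X$.

Fix an integer $p\ge2$. Every $m_j$ is $C^p$ near the closure of $R_j$. The system is *rough* if no $m_j$ is $C^{p+1}$ on any open subinterval of $R_j$. A function of $x$ is called $C^l$ if it and its partial derivatives up to order $l$ are continuous. All signals are $C^p$, because (1) and (2) become a finite recursion once the remote past is fixed.

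An index $\alpha=(j,t)$ is an *input* if $j=0$, a *node* if $1\le j\le r$, and an *output* if $j=r+1$. Put $m_\alpha=m_j$ and $A_{(j,t),(i,t-\tau)}=k_{ji}(\tau)$, all other entries being zero. With indices ordered by time and then by $j$, the matrix $A$ is strictly lower triangular. Entries of products of such matrices are finite sums. Let $M$ be diagonal, with entries $m'_\alpha(v_\alpha)$ at nodes and zero elsewhere, and let

$$S=A+AMA+AMAMA+\cdots=A+SMA=A+AMS.\tag{3}$$

Thus $S_{\gamma\beta}$ is the sensitivity of $v_\gamma$ to a perturbation added to $w_\beta$.

We speak of a *link* $\beta\to\gamma$ if $A_{\gamma\beta}\ne0$. Let $d_j$ be the least delay of a path of links from element $j$ to the output. For $\alpha=(j,t)$, put $\alpha^*=(r+1,t+d_j)$. Two functions are *transversal* at $x$ if their gradients there are linearly independent. The system is *regular* if, everywhere on $\mathcal X$ and for all $1\le i,j\le r$:

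- **(R1)** $\partial v_{j,t}/\partial x_t\ne0$;
- **(R2)** $v_{i,t}$ and $v_{j,t}$ are transversal if $i\ne j$;
- **(R3)** $d_j<\infty$ and $S_{\alpha^*\alpha}\ne0$ for $\alpha=(j,t)$.

In words, every element is excited, no two see the same signal, and every element affects the output.

*Remark 1:* If the conditions hold at one constant input, then by continuity they hold for a short interval $I$ around it. They hold for all amplitudes and characteristics if, for example, $k_{j0}(0)k_{r+1,j}(0)\neq0$, the vectors $(k_{j0}(0),k_{j0}(1))$ are pairwise independent, and all links between elements have delay at least two. In a pure cascade, on the other hand, they force the characteristics to be monotone as soon as $r\ge2$.

For the rest of this section and in Sec. 3, the system is regular and rough. By (R1) and (R2), the signals of any two distinct nodes are transversal.

Call a link $\beta\to\gamma$ *simple* if no longer path leads from $\beta$ to $\gamma$. Then $S_{\gamma\beta}=A_{\gamma\beta}$, and $(ADA)_{\gamma\beta}=0$ for every diagonal $D$. Each node $\alpha=(j,t)$ has a simple incoming link and a simple outgoing link. They are found on longest paths from $(0,t)$ to $\alpha$ and from $\alpha$ to $\alpha^*$.

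Fix a node $\alpha=(j,t)$ and a point $x^0$, and put $\partial=\partial/\partial x_t$. By (R1), $v=v_\alpha$ can replace $x_t$ as a local coordinate. Let $\xi$ be a finite group of the other inputs, and freeze the rest. *Averaging* will mean integrating over $\xi$, for fixed $v$, against a smooth function $\chi(\xi)$ of small support.

**Lemma 1.** *Let $u\in C^p$ be transversal to $v_\alpha$ at $x^0$, and let $\xi$ be large enough. For $1\le l\le p-1$, $c\in C^l$ and integrable $f$, the average of $c\,f(u)$ is a $C^l$ function of $v$, of norm at most $C\|c\|_{C^l}\|f\|_{L_1}$. The bound is uniform under small changes of the frozen inputs and small $C^p$ changes of $u$ and $v_\alpha$.*

*Proof.* In the coordinates $(v,\xi)$, some derivative $\partial u/\partial\xi_i$ is nonzero. Take $u$ instead of $\xi_i$ as a variable of integration. The average becomes $\int f(u)K(v,u)\,du$, where $K$ is the integral, over the remaining variables, of $\chi c$ times a $C^{p-1}$ Jacobian. Hence $K$ has $l$ bounded continuous derivatives in $v$. ∎

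We write $H\approx H'$ if, near $x^0$, the difference is a $C^1$ function plus finitely many terms $c\,f(u)$, with $c\in C^1$, $f$ continuous, and $u\in C^p$ transversal to $v_\alpha$. By Lemma 1, $f(v_\alpha)\approx0$ implies $f\in C^1$.

**Lemma 2.** *Let $f,\Phi$ be continuous, let $\Phi$ be $C^1$ on no interval, and let $\Lambda\in C^1$. If $f(v_\alpha)+\Lambda\Phi(v_\alpha)\approx0$, then locally $\Lambda=-\lambda(v_\alpha)$, where $\lambda$ and $f-\lambda\Phi$ are $C^1$. If $f=0$, then $\Lambda=0$.*

*Proof.* If both $a$ and $a\Phi$ are $C^1$, then $a=0$. Averaging with $\int\chi=0$ therefore gives $\int\chi\Lambda\,d\xi=0$. So $\Lambda$ does not depend on $\xi$. This holds for all large $\xi$ and all base points near $x^0$, so by continuity $\Lambda$ depends on $v$ alone. Now average with $\int\chi=1$. ∎

By the chain rule, $\partial^pw_\beta=m'_\beta\partial^pv_\beta+(\partial v_\beta)^pm_\beta^{(p)}(v_\beta)$ up to a $C^1$ function. Substitution in (1) shows that, in any system,

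$$\partial^pv_\gamma-\sum_{\text{nodes }\beta}S_{\gamma\beta}(\partial v_\beta)^p\,m^{(p)}_\beta(v_\beta)\in C^1.\tag{4}$$

The sum is finite by causality. In a regular system, $(\partial v_\alpha)^{-p}\partial^pv_\gamma\approx S_{\gamma\alpha}m_\alpha^{(p)}(v_\alpha)$.

## 3. Additive Relations Between Inner Signals

In this section, we examine sums of functions of the unmeasured signals. Fix a constant input, denote by $\bar u$ the corresponding values of $v$, and let

$$\mathcal V=\{\bar u+Az:\ z\text{ bounded}\}.$$

This set contains $v(x)$ for every input and every system with the same linear part.

**Lemma 3.** *Let $H=\sum_\alpha f_\alpha(v_\alpha)+\sum_tc_tx_t$ be a finite sum over nodes and inputs of time at least $t_0$, with $f_\alpha\in C^{p-1}$. Suppose that $\partial H/\partial x_t=0$ on an open set $U$ for all $t\ge t_0$. Then $f_\alpha$ is $C^p$ on $v_\alpha(U)$, and there is a unique $\lambda_\alpha\in C^1$ with $f_\alpha^{(p)}-\lambda_\alpha m_\alpha^{(p)}\in C^1$. Put $\mu_\alpha=f'_\alpha-\lambda_\alpha m'_\alpha$ and $\lambda_{(0,t)}=c_t$. For every input or node $\beta$ of time at least $t_0$,*

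$$\lambda_\beta+\sum_\alpha\mu_\alpha A_{\alpha\beta}=0\quad\text{on }U.\tag{5}$$

Here and below, a function indexed by a node is evaluated at the signal $v$ of that node. Functions absent from the sum are zero.

*Proof.* The equation $\partial^{p-1}H=0$ gives $f_\alpha^{(p-1)}(v_\alpha)\approx0$, so $f_\alpha\in C^p$. By (4), the equation $\partial^pH=0$ then gives

$$f_\alpha^{(p)}(v_\alpha)+\Big(\sum_\gamma f'_\gamma S_{\gamma\alpha}\Big)m_\alpha^{(p)}(v_\alpha)\approx0.$$

Lemma 2 supplies $\lambda_\alpha$, which is unique by roughness. It also shows that $\lambda_\beta=-\sum_\gamma f'_\gamma S_{\gamma\beta}$ for nodes $\beta$. For inputs, the same formula says $\partial H/\partial x_t=0$. Inserting $S=A+SMA$ yields (5). ∎

By uniqueness, $\lambda_\alpha$ and $\mu_\alpha$ depend linearly on $f_\alpha$. For $f_\alpha=m_\alpha$, they equal $1$ and $0$.

**Lemma 4.** *Let $U$ be open and connected, and let $f_\alpha\in C^p$ be given for $K$ nodes of nonnegative time. Suppose that, for every $\beta$ of nonnegative time, $\sum_\alpha f_\alpha(v_\alpha)A_{\alpha\beta}$ equals a constant $c_\beta$ on $U$. Then each $f_\alpha$ is a polynomial of degree less than $K$ on $v_\alpha(U)$, and $\sum_\alpha f_\alpha(u_\alpha)A_{\alpha\beta}=c_\beta$ for all $u\in\mathcal V$.*

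*Proof.* Apply Lemma 3 to each relation, with any $t_0\le0$. Every $f_\alpha$ occurs in one of them by (R1), so it has its own $\lambda_\alpha,\mu_\alpha$. We obtain, for all $\varepsilon$,

$$\lambda_\varepsilon A_{\varepsilon\beta}+\sum_\alpha\mu_\alpha A_{\alpha\beta}A_{\alpha\varepsilon}=0.$$

The sum is symmetric in $\beta$ and $\varepsilon$. Thus $\lambda_\varepsilon A_{\varepsilon\beta}=\lambda_\beta A_{\beta\varepsilon}$ when both have nonnegative time. Given a node $\varepsilon$, choose $\beta$ of the same time with $A_{\varepsilon\beta}\ne0$. Triangularity gives $A_{\beta\varepsilon}=0$, so $\lambda_\varepsilon=0$.

Consequently, $f_\alpha\in C^{p+1}$ and $\mu_\alpha=f'_\alpha$. For every $\varepsilon$, the family $f'_\alpha A_{\alpha\varepsilon}$ again satisfies the hypothesis, now with zero constants. By induction, the $f_\alpha$ are smooth and

$$\sum_\alpha f_\alpha^{(l)}(v_\alpha)A_{\alpha\beta}A_{\alpha\beta_1}\cdots A_{\alpha\beta_l}=0\tag{6}$$

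for all $l\ge1$ and all $\beta_1,\dots,\beta_l$.

The $K$ rows of $A$ involved are nonzero, and by transversality no two are proportional. Their $K$th tensor powers are therefore linearly independent. Indeed, to isolate one row, contract with vectors that annihilate each of the others but not that one. Hence $f_\alpha^{(K)}=0$.

Finally, (6) says that all derivatives of the polynomial $z\mapsto\sum_\alpha f_\alpha(v_\alpha+(Az)_\alpha)A_{\alpha\beta}$ vanish at zero. It is therefore constant. ∎

## 4. Recovering the Structure of the System

Some changes of a system cannot be detected. An *elementary transformation* replaces the signals of each element by

$$c_jv_j+a_j\quad\text{and}\quad\lambda_jw_j+\mu_jv_j,\qquad c_j\lambda_j\ne0.\tag{7}$$

It changes $A$ into $c(1+A\lambda^{-1}\mu)^{-1}A\lambda^{-1}$. Here $c,\lambda,\mu$ are diagonal, equal to $1,1,0$ at inputs and outputs, and the inverse is the triangular one. The term $\mu_j$ is the loop transformation, which moves a linear term between an element and the linear part. It does not affect $S$.

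Next, call polynomials $g_1,\dots,g_r$ *invisible* if

$$\sum_\alpha A_{\gamma\alpha}\,g'_\alpha(u_\alpha)A_{\alpha\beta}=0\qquad\text{for all }\gamma,\beta\text{ and }u\in\mathcal V.\tag{8}$$

Let $q$ be the least positive integer for which the linear equations

$$\sum_\alpha A_{\gamma\alpha}\,\kappa_\alpha A_{\alpha\beta_0}\cdots A_{\alpha\beta_q}=0\qquad\text{for all }\gamma,\beta_0,\dots,\beta_q\tag{9}$$

force $\kappa_\alpha=0$ at every node. Differentiating (8) $q$ times along $\mathcal V$ shows that invisible polynomials have degree at most $q$.

For a regular system, $q\le r(1+\max_j d_j)$. To see this, fix $\alpha$, a link $\beta_0\to\alpha$ of zero delay, and a link $\alpha\to\gamma$ on a path to $\alpha^*$. At most $r(1+\max_jd_j)$ nodes then occur in (9), and the tensor powers of their rows are independent as in Lemma 4. For one element, or for a pure cascade, only $\alpha$ occurs, so $q=1$.

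**Theorem 1.** *Let $\theta$ be regular and rough, with $r$ elements. Let $\tilde\theta$ have $\tilde r$ elements with $C^p$ characteristics, let it satisfy (R1), and let $F_{\tilde\theta}=F_\theta$. Then $\tilde r\ge r$. If $\tilde r=r$, then after a renumbering and an elementary transformation of $\tilde\theta$,*

$$\tilde v_j=v_j,\qquad \tilde k_{ji}=k_{ji},\qquad \tilde m_j=m_j+g_j\ \text{ on }R_j,$$

*where the $g_j$ are invisible polynomials. Conversely, invisible polynomials can be added to the characteristics of any system with this linear part without changing $v$ or $y$, provided the constants $b_j$ are adjusted.*

*Proof.* First, we match the elements. Fix $x$ and $\alpha=(j,t)$, and apply (4) to the output $\alpha^*$ in both systems. By (R1), nodes of $\tilde\theta$ later than $t$ are transversal to $v_\alpha$. If all $\tilde v_{i,t}$ were also transversal to $v_\alpha$ at $x$, then (R3) would give $m_\alpha^{(p)}(v_\alpha)\approx0$, contrary to roughness. So the nonzero gradient of some $\tilde v_{i,t}$ is parallel to that of $v_\alpha$. By (R2), different $j$ require different $i$. Hence $\tilde r\ge r$.

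If $\tilde r=r$, exactly one permutation matches the elements at each $x$. The sets on which the various permutations occur are closed, and they partition the connected space $\mathcal X$. So one permutation serves for all $x$, and by shift invariance for all $t$. After renumbering, locally $\tilde v_\alpha=\varphi_\alpha(v_\alpha)$, with $\varphi_\alpha\in C^p$ and $\varphi'_\alpha\ne0$. At outputs, let $\varphi$ be the identity.

Next, we compare sensitivities. Put $\Phi=(\varphi_\alpha')^p\,\tilde m_\alpha^{(p)}\circ\varphi_\alpha$. For a node or output $\gamma\ne\alpha$, differentiation of $\tilde v_\gamma=\varphi_\gamma(v_\gamma)$ and (4) give

$$\tilde S_{\gamma\alpha}\Phi(v_\alpha)\approx\varphi'_\gamma S_{\gamma\alpha}\,m_\alpha^{(p)}(v_\alpha).\tag{10}$$

Take $\gamma=\alpha^*$, divide by $S_{\alpha^*\alpha}$ and average. This yields $\rho_\alpha\in C^1$ with

$$m_\alpha^{(p)}-\rho_\alpha\Phi\in C^1.\tag{11}$$

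By roughness, $\Phi$ is $C^1$ on no interval, and $\rho_\alpha$ vanishes on no interval. Inserting (11) into (10) and using Lemma 2, we get

$$\tilde S_{\gamma\alpha}=\varphi'_\gamma S_{\gamma\alpha}\rho_\alpha.\tag{12}$$

This is trivially true for $\gamma=\alpha$. By the chain rule, it also holds for inputs $\alpha$, with $\rho_\alpha=1$.

By (12), $\tilde S_{\gamma\beta}=0$ unless a path of $\theta$ leads from $\beta$ to $\gamma$. Since $\tilde A=\tilde S-\tilde S\tilde M\tilde S+\cdots$, every simple link of $\theta$ satisfies

$$\tilde A_{\gamma\beta}=\varphi'_\gamma A_{\gamma\beta}\rho_\beta.$$

The left side is constant, and signals of distinct nodes vary independently. So $\varphi'_\gamma$ and $\rho_\beta$ are locally constant and nonzero. Every node has simple links on both sides, so this applies to all nodes. By connectedness and shift invariance, the constants depend only on the element. A change of gains and offsets now gives $\tilde v=v$ and $\rho=1$. Then $\tilde S=S$, and $g_j=\tilde m_j-m_j$ is $C^{p+1}$ by (11).

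A loop transformation makes $g'_j(\bar u_j)=0$. By (3), the equality $\tilde S=S$ implies $\tilde A(1-MA)=(1-\tilde A\tilde M)A$, i.e.,

$$A-\tilde A=\tilde AGA,\qquad G=\operatorname{diag}\big(g'_\alpha(v_\alpha)\big).$$

At the constant input $G=0$, so $\tilde A=A$. Therefore $AGA=0$ for all inputs. Lemma 4, applied to $f_\alpha=A_{\gamma\alpha}g'_\alpha$, shows with shift invariance that the $g_j$ are invisible polynomials.

Conversely, (8) makes every partial derivative of the continuous function $\sum_\alpha A_{\gamma\alpha}g_\alpha(v_\alpha)$ vanish. It is therefore a constant, which can be absorbed in $b_j$. This completes the proof of Theorem 1. ∎

**Example 1.** Nonaffine ambiguities do occur. The system

$$y_t=m_1(x_t+x_{t-1})+m_2(x_t-x_{t-1})+m_3(x_t)+m_3(x_{t-1})$$

is regular. Adding $u^2$, $u^2$ and $-2u^2$ to its three characteristics does not change the output.

**Example 2.** Theorem 1 fails if roughness is simply dropped. For $a>0$, connect a delay in parallel with a cascade:

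$$(B_ax)_t=x_{t-1}+\log(a+e^{x_t})-\log(a+e^{x_{t-1}}).$$

The discrete Cole–Hopf substitution $x_t=\log(z_t/z_{t-1})$ turns $B_a$ into the filter $z_t\mapsto z_t+az_{t-1}$. Hence $B_aB_b=B_bB_a$. Both sides are regular systems with two elements. For $a\neq b$, their inner signals $B_bx$ and $B_ax$ are not affinely related, since the ratio of their derivatives in $x_t$ is not constant.

## 5. Recovering the Nonlinearities

We now observe $(X_t,Y_t)$, $t=1,\dots,n$, where

$$Y_t=F_\theta(X_t,X_{t-1},\dots)+Z_t.$$

The inputs are independent, with a common density on $I$ bounded away from zero and infinity. The noise is white Gaussian, of zero mean and positive variance, and independent of the input. The $L_2$ norm under the input law is denoted by $\|\cdot\|$.

Let $p<s\le p+1$. Let $\mathcal H$ be a closed ball of functions on a compact interval whose $p$th derivative is Hölder with exponent $s-p$. Let $|\theta-\tilde\theta|$ be the sum of the uniform distances of the characteristics, the $\ell_1$ distances of the impulse responses, and the distances of the constants.

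For $r\le\bar r$, let $\Theta_r$ be a known closed set of systems with $r$ elements, all satisfying (R1). Their characteristics lie in $\mathcal H$, whose interval contains the closures of the $R_j$ in its interior. We assume that $|b_j|\le L$, $|k_{ji}(\tau)|\le Le^{-\tau/L}$, and that the class is uniformly stable:

$$|v_{j,0}(x)-\tilde v_{j,0}(\tilde x)|\le L|\theta-\tilde\theta|+L\sum_{\tau\ge0}e^{-\tau/L}|x_{-\tau}-\tilde x_{-\tau}|,\qquad j\le r+1.\tag{13}$$

Without feedback, (13) follows from the other bounds after $L$ is enlarged. Each $\Theta_r$ is compact, and has $\delta$-nets whose cardinality has logarithm $O(\delta^{-1/s})$.

Fix compact intervals $J_j$ of positive length and an integer $\ell$. In view of Theorem 1, we measure the error by

$$\operatorname{dist}_C(\tilde\theta,\theta)=\inf\Big\{\sum_j\|\tilde m_j-m_j-g_j\|_{L_2(J_j)}+\max_{i,j,\ \tau\le\ell}|\tilde k_{ji}(\tau)-k_{ji}(\tau)|\Big\}.$$

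The infimum is over renumberings and elementary transformations of $\tilde\theta$, and over polynomials $g_j$ of degree at most $q$. The parameters in (7), the reciprocals of $c_j$ and $\lambda_j$, and the coefficients of the $g_j$ are bounded by $C$.

**Theorem 2.** *Let $\theta^\circ\in\Theta_r$ be regular and rough, with $J_j\subset R_j$. There are a constant $C$ and a neighborhood $\mathcal N$ of $\theta^\circ$, among the members of $\Theta_r$ with the same linear part, such that*

$$\operatorname{dist}_C(\tilde\theta,\theta)\le C\|F_{\tilde\theta}-F_\theta\|\qquad\text{for all }\theta\in\mathcal N,\ \tilde\theta\in\Theta_r.$$

The proof is in Appendix A. Note that $\theta$ need not be rough, and that $\tilde\theta$ ranges over the whole class.

To define the estimate, put $\delta_n=n^{-s/(2s+1)}$. Let $F^n_\theta$ be $F_\theta$ with all inputs older than $\tau_n$ replaced by a fixed value. We take $\tau_n=O(\log n)$ so that the resulting error is at most $1/n$. Let $\hat\theta$, with $\hat r$ elements, minimize

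$$\frac1{n-\tau_n}\sum_{t=\tau_n+1}^n\big(Y_t-F^n_{\theta'}(X_t,X_{t-1},\dots)\big)^2+r'\delta_n\tag{14}$$

over $r'\le\bar r$ and over $\theta'$ in a smallest $\delta_n$-net of $\Theta_{r'}$.

**Theorem 3.** *Under the assumptions of Theorem 2, $\mathcal N$ and $C$ can be chosen so that*

$$\inf_{\theta\in\mathcal N}P_\theta\big\{\hat r=r\ \text{ and }\ \operatorname{dist}_C(\hat\theta,\theta)\le Cn^{-s/(2s+1)}\big\}\to1.$$

*Suppose also that the characteristics occurring in $\mathcal N$ fill a nonempty open subset of $\mathcal H^r$, in the uniform topology. Then there is $c>0$ such that, for large $n$, every estimate $\check\theta$ with values in $\Theta_r$ satisfies*

$$\sup_{\theta\in\mathcal N}P_\theta\big\{\operatorname{dist}_C(\check\theta,\theta)>cn^{-s/(2s+1)}\big\}\ge\tfrac12.$$

*Proof.* For $\theta'$ in the nets, let $e(\theta')$ be the empirical $L_2$ norm of $F^n_{\theta'}-F_\theta$. The nets have $\exp O(n\delta_n^2)$ members. Condition on the inputs and apply the Gaussian tail bound. With probability tending to one, and for all $\theta'$, the mean square in (14) equals that of the noise plus $e^2(\theta')+O(\delta_ne(\theta'))$.

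Comparison with the net point of $\Theta_r$ nearest to $\theta$ gives

$$\tfrac12e^2(\hat\theta)+(\hat r-r)\delta_n\le C_1\delta_n^2.\tag{15}$$

Thus $\hat r\le r$ for large $n$, and $e(\hat\theta)\to0$. In Appendix B, it is shown that, with probability tending to one uniformly in $\theta$,

$$\|F_{\theta'}-F_\theta\|\le C_2\big(e(\theta')+\delta_n\big)\quad\text{for all }\theta'\text{ in the nets}.\tag{16}$$

By Theorem 1 and compactness, $F_{\theta^\circ}$ is at a positive distance from the maps of the classes with fewer elements. For $\mathcal N$ small, this excludes $\hat r<r$. Now (15), (16) and Theorem 2 give the first claim.

For the second, we use the usual perturbation argument (Stone, 1982; Tsybakov, 2009). Choose a system in the open subset with $m_1$ of norm less than the radius of $\mathcal H$. Add to $m_1$ subsets of $K=\lceil n^{1/(2s+1)}\rceil$ disjoint smooth bumps in $J_1$, of height $aK^{-s}$, with $a$ small. The Varshamov–Gilbert bound gives at least $2^{K/8}$ systems in $\mathcal N$ whose first characteristics are $c_1a\delta_n$ apart in $L_2(J_1)$. By (13), their Kullback–Leibler divergences are $O(a^2K)$.

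For a given $\check\theta$, the functions $\check m_1-g_1$ admitted in $\operatorname{dist}_C$ depend in a Lipschitz way on finitely many bounded parameters. They are covered by $n^{O(1)}$ balls of radius $c\delta_n$. For small $c$, therefore, $\check\theta$ is within $c\delta_n$ of at most $n^{O(1)}$ of our systems. Fano's inequality for lists bounds the average probability of success by

$$\frac{O(a^2K)+\log2}{(K/8)\log2-O(\log n)},$$

which is below $1/2$ for small $a$ and large $n$. ∎

*Remark 2:* Rough characteristics are dense in $\mathcal H$. Indeed, approximate by a smooth function of smaller norm, and add a small multiple of a $p$-fold primitive of $\sum_i2^{-i}|u-u_i|$, where the $u_i$ are dense. Now fix a linear part and an open set of characteristics for which the system is regular, belongs to $\Theta_r$ and has $J_j\subset R_j$. The neighborhoods $\mathcal N$ cover an open dense part of that set. This part includes smooth and polynomial characteristics.

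## 6. Concluding Remarks

For regular systems with generic characteristics, ignorance of the diagram, feedback and infinite memory do not change the exponent in the rate of convergence. The affine indeterminacy of the basic cascade and parallel models becomes a polynomial one, whose degree is bounded by the linear test (9).

The estimate (14) requires an exhaustive search, and our constants come from compactness. We do not obtain an efficient algorithm. The results also do not cover unbounded inputs, noise entering inside the system, or the ends of the ranges $R_j$. Finally, Example 2 raises the problem of classifying the smooth characteristics for which uniqueness fails.

## Appendix A

We prove Theorem 2. If it fails, there are systems $\theta_n\to\theta^\circ$ with the same linear part, and $\tilde\theta_n\in\Theta_r$, such that

$$\operatorname{dist}_n(\tilde\theta_n,\theta_n)>n\varepsilon_n,\qquad\varepsilon_n=\|F_{\tilde\theta_n}-F_{\theta_n}\|.\tag{A.1}$$

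The left side is bounded, so $\varepsilon_n\to0$. Along a subsequence, $\tilde\theta_n$ converges to a system with the same output as $\theta^\circ$. The characteristics converge in $C^p$. By (13), the signals and each of their partial derivatives up to order $p$ converge uniformly.

Theorem 1 gives an elementary transformation and invisible polynomials. Apply the former to all $\tilde\theta_n$, and add the latter to $\theta_n$ and $\theta^\circ$. The addition preserves $v$, $y$ and roughness. It also preserves $S$, because $AGA=0$. We may thus assume that both sequences converge to $\theta^\circ$: in their signals, in each entry of $A$, and in their characteristics on $R_j$.

Symbols without the index $n$ refer to $\theta^\circ$. We order the elements as in $\tilde\theta_n$. The limit $A$ is triangular in this order too.

**Step 1. A finite window.** Let $T=2T_0+\ell$. Call an index *late* if its time is in $[0,T]$, and *central* if its time is in $[T_0,T_0+\ell]$. Let $W$ consist of the late nodes $\alpha$ with $\alpha^*$ late. Let $W^+$ consist of $W$ and the late outputs. A late node with a link into $W^+$ belongs to $W$.

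Write $x=(x^-,x^+)$, where $x^-$ is the past before time $0$ and $x^+\in I^{T+1}$. For $\gamma\in W^+$, equation (1) has the form

$$v_\gamma=\sum_{\beta\text{ late}}A_{\gamma\beta}w_\beta+\text{a function of }x^-.\tag{A.2}$$

Let $\mathcal P$ be the space of polynomial families $(g_\alpha)_{\alpha\in W}$ that have $g'_\alpha(\bar u_\alpha)=0$ and satisfy (8) for $\gamma\in W^+$ and late $\beta$. It is finite-dimensional by Lemma 4. As in Theorem 1, adding $g\in\mathcal P$ to the characteristics of $\theta_n$ requires only a change of the last term in (A.2).

Choose a compact interval $I_1\subset I$ and $T_0>\max_jd_j$ so large that, with $D=I_1^{T+1}$, every central node $\alpha=(j,t)$ has the following two properties.

- For every past, $J_j\subset v_\alpha(\{x^-\}\times D)$. To arrange this, take inputs at which $v_{j,0}$ lies below and above $J_j$, copy their last $T_0$ values, and use (13).
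- For every $g\in\mathcal P$, $\deg g_\alpha\le q$. Indeed, each equation (9) has finitely many unknowns, and together they have only the zero solution. So the equation $\kappa_\alpha=0$ is a finite linear combination of them. For large $T_0$, these have $\gamma\in W^+$ and late $\beta_i$, and are therefore satisfied by $\kappa=g^{(q+1)}(u)$, $u\in\mathcal V$.

**Step 2. The linearized system.** For $\alpha\in W$ and $\gamma\in W^+$, consider

$$\delta w_\alpha=m'_\alpha\,\delta v_\alpha+h_\alpha(v_\alpha),\qquad
\delta v_\gamma=\sum_{\alpha\in W}A_{\gamma\alpha}\delta w_\alpha+\sum_\beta B_{\gamma\beta}w_\beta+e_\gamma(x^-).\tag{A.3}$$

Here $B$ is constant, and $\beta$ runs over the late inputs and nodes preceding $\gamma$. Let $Q=1+SM$. At a late output $o$, the solution is

$$\delta v_o=\sum_{\alpha\in W}S_{o\alpha}h_\alpha(v_\alpha)+\sum_{\gamma\in W^+}Q_{o\gamma}\big((Bw)_\gamma+e_\gamma(x^-)\big).\tag{A.4}$$

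Suppose that $h_\alpha\in C^{p-1}$, $e\in C^1$, and all $\delta v_o$ vanish on a connected open set. We claim that

$$h_\alpha(u)=\lambda_\alpha m_\alpha(u)-(c_\alpha u+a_\alpha)m'_\alpha(u)+\mu_\alpha u+g_\alpha(u),\qquad B=cA-A\lambda-A\mu A,\tag{A.5}$$

with $g\in\mathcal P$ and constants $c_\alpha,a_\alpha,\lambda_\alpha,\mu_\alpha$, taken as zero outside $W$.

Differentiate (A.3) $p-1$ times, as in the derivation of (4), and use the output $\alpha^*$. By (R3),

$$h_\alpha^{(p-1)}(v_\alpha)+\delta v_\alpha\,m_\alpha^{(p)}(v_\alpha)\approx0.\tag{A.6}$$

By Lemma 2, locally $\delta v_\alpha=\varphi_\alpha(v_\alpha)$. Hence $\delta w_\alpha=\psi_\alpha(v_\alpha)$, where $\psi_\alpha=m'_\alpha\varphi_\alpha+h_\alpha$. Both functions are $C^{p-1}$. Put $\varphi=0$ at outputs.

For each $\gamma$, the second equation in (A.3) is now a relation covered by Lemma 3, with $t_0=0$. Let $\lambda_\alpha,\mu_\alpha$ be the functions associated there with $\psi_\alpha$. No node after $\gamma$ occurs in the relation. So (5) at $\beta=\gamma$ shows that the function $\lambda$ associated with $\varphi_\gamma$ is zero. At the other indices, (5) reads

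$$B_{\gamma\beta}=(\varphi'_\gamma-\lambda_\beta)A_{\gamma\beta}-\sum_\alpha A_{\gamma\alpha}\mu_\alpha A_{\alpha\beta},$$

with $\lambda_\beta=0$ outside $W$.

On a simple link the sum vanishes. As in Theorem 1, all $\varphi'_\alpha$ and $\lambda_\alpha$ are then constant. Thus $g_\alpha=\psi_\alpha-\lambda_\alpha m_\alpha$ is $C^{p+1}$ with derivative $\mu_\alpha$, and the last sum is constant. Lemma 4 shows that the $g_\alpha$ are polynomials, and that the sum is constant on $\mathcal V$. Splitting off the linear terms $g'_\alpha(\bar u_\alpha)u$ gives (A.5).

**Step 3. Choice of a domain.** There is a past $x_0^-$ at which the vector functions $x^+\mapsto(Q_{o\gamma})_o$, $\gamma\in W^+$, are linearly independent on $D$. Otherwise, take an open set of pasts on which their Gram matrix has maximal rank. Cramer's rule gives there, locally, a nonzero $C^1$ null vector $e(x^-)$. With $h=0$ and $B=0$, all $\delta v_o$ vanish. By (A.6) and Lemma 2, $\delta v=0$. Then (A.3) gives $e=0$, a contradiction.

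Let $D'\subset I^{T+1}$ be a compact cube containing $D$ in its interior. Choose an open convex neighborhood $\mathcal E$ of $x_0^-$ so small that the Gram matrix is uniformly invertible on it, and (R1) holds uniformly on $\mathcal E\times D$ for the nodes of $W$. We also require $v_\alpha(\mathcal E\times D)$ to be relatively compact in the interior of $v_\alpha(\{x_0^-\}\times D')$.

Consider the finite-dimensional slice through $\{x_0^-\}\times D'$ in which $x_{-T'},\dots,x_T$ vary. Let $\Omega$ be the closed Euclidean $\eta$-neighborhood of $\{x_0^-\}\times D'$ in this slice. It is a convex body with $C^1$ boundary. For large $T'$ and small $\eta$, it lies in $\mathcal E\times I^{T+1}$, and the $v_\alpha$, $\alpha\in W$, are pairwise transversal on it within the slice.

Put $K_\alpha=v_\alpha(\Omega)$. Where $v_\alpha$ attains an endpoint of $K_\alpha$, its gradient is normal to the boundary of $\Omega$. The other gradients are then not normal, so at this point every other $v_\beta$ is interior to $K_\beta$. Consequently, there are compact intervals

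$$K_\alpha^-\subset\operatorname{int}K_\alpha,\qquad K_\alpha\subset\operatorname{int}K_\alpha^+,\qquad K_\alpha^+\subset R_j,$$

with two properties. First, $v_\alpha(\mathcal E\times D)$ is relatively compact in the interior of $K^-_\alpha$. Second, the closure of $K^+_\alpha\setminus K^-_\alpha$ is covered by the values of $v_\alpha$ on two coordinate neighborhoods, on which every other $v_\beta$ stays in a compact part of the interior of $K_\beta^-$.

**Step 4. Normalization.** Transform $\tilde\theta_n$ as in (7), separately at each $\alpha\in W$, with parameters $(1+c_\alpha,a_\alpha,1+\lambda_\alpha,\mu_\alpha)$. Add $g\in\mathcal P$ to the characteristics of $\theta_n$. Both operations preserve the outputs and the form (A.2).

For $\zeta=(c,a,\lambda,\mu,g)$, let $\Delta_n(\zeta)=(h,B)$ be the resulting differences of characteristics and of coefficients. We use the Hilbert norm

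$$\Big(\sum_{\alpha\in W}\|h_\alpha\|^2_{L_2(K_\alpha^-)}+|B|^2\Big)^{1/2}.$$

Near zero, $\Delta_n$ converges in $C^1$ to a map $\Delta$ with $\Delta(0)=0$. Differentiating (7) shows that the range of $\Delta'(0)$ consists exactly of the pairs (A.5).

Moreover, $\Delta'(0)$ is injective. Indeed, $m_\alpha$, $m'_\alpha$, $um'_\alpha$ and the monomials are linearly independent on every interval, since a relation among them would make $m_\alpha$ smooth on a subinterval. The condition $g'_\alpha(\bar u_\alpha)=0$ separates $g_\alpha$ from $\mu_\alpha u$.

It follows that the norm of $\Delta_n$ has local minimizers $\zeta_n\to0$. The pair $(h_n,B_n)=\Delta_n(\zeta_n)$ is orthogonal to the range of $\Delta_n'(\zeta_n)$. Denote its norm by $N_n$.

**Step 5. We show that $N_n=O(\varepsilon_n)$.** Suppose instead that $\varepsilon_n/N_n\to0$ along a subsequence.

The differences of the signals of the two modified systems satisfy (A.3) exactly, with $h_n$, $B_n$ and some $e_n$, after three replacements. The slope $m'_\alpha$ becomes a divided difference of the characteristic of $\tilde\theta_n$, the signal $v$ becomes that of $\theta_n$, and $w$ becomes that of $\tilde\theta_n$. So (A.4) holds with coefficients converging in $C^1$, and with arguments of $h$ converging in $C^p$.

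Divide by $N_n$, keeping the notation. By stationarity, the left side of (A.4) tends to zero in $L_2$. By (R1), composition with $v_\alpha$ is uniformly bounded in $L_2$ on the sets used below. We now use (A.4) three times.

(a) For each $x^-\in\mathcal E$, take inner products over $D$ with the columns of $Q$, and invert the Gram matrix. Only values of $h_n$ on the intervals $K^-_\alpha$ enter. Hence $e_n$ is bounded in $L_2(\mathcal E)$.

(b) By (R3), equation (A.4) with $o=\alpha^*$ can be solved for $h_{n,\alpha}(v_\alpha)$. On the two neighborhoods from Step 3, all other terms are bounded in $L_2$. Hence $h_{n,\alpha}$ is bounded in $L_2(K_\alpha^+)$.

(c) Near any point of $\Omega$, average the solved equation with $\int\chi=1$. Then average over a neighborhood of the frozen inputs, under the input law. By (b) and Lemma 1, the terms with $h_{n,\beta}$, $\beta\ne\alpha$, become bounded in $C^1$. So do the terms with $B_n$. So do those with $e_n$, by (a), since $x^-$ stays fixed when the coordinate $v$ varies. Thus, near every point of $K_\alpha$, the function $h_{n,\alpha}$ is the sum of a term bounded in $C^1$ and a term tending to zero in $L_2$.

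Along a subsequence, therefore, $h_{n,\alpha}$ converges in $L_2$ on a neighborhood of $K_\alpha$, $B_n$ converges, and $e_n$ converges weakly. The limit $(h,B)$ has norm one and is orthogonal to the range of $\Delta'(0)$. Together with the limit $e$, it satisfies (A.4) with zero left side, almost everywhere on $\mathcal E\times D$ and on a connected neighborhood of $\Omega$.

Repeating (c) for the limit, with $l=p-1$ in Lemma 1, gives $h_\alpha\in C^{p-1}$. Repeating (a) then gives $e\in C^1$, so the equation holds everywhere on that neighborhood. By Step 2, $(h,B)$ lies in the range of $\Delta'(0)$. This is a contradiction.

**Step 6. Time invariance.** Take two central nodes of the same element $j$. By Steps 1 and 5, both corresponding transforms of $\tilde m_{n,j}$, less their polynomials $g_\alpha$, are within $O(\varepsilon_n)$ of $m_{n,j}$ in $L_2(J_j)$. The injectivity in Step 4 holds for each node separately, on $J_j$. With the $C^1$ convergence, it implies that the parameters at the two nodes differ by $O(\varepsilon_n)$.

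We may therefore use the parameters of time $T_0$ at all times. Coefficients between central indices depend smoothly on the central parameters alone, so they change by $O(\varepsilon_n)$. They include all $k_{ji}(\tau)$ with $\tau\le\ell$, and the polynomials involved have degree at most $q$. Combining this with the fixed transformation made at the start, we obtain $\operatorname{dist}_C(\tilde\theta_n,\theta_n)=O(\varepsilon_n)$ for a fixed $C$. This contradicts (A.1) and proves Theorem 2. ∎

## Appendix B

Let us verify (16). Put $H=F^n_{\theta'}-F^n_\theta$. The truncation error is at most $1/n$. So it suffices to show that the empirical mean of $H^2$ is at least $\frac12EH^2$ whenever $EH^2\ge\delta_n^2$.

For large $n$, every such $H$ satisfies

$$EH^2\ge\delta_n^2(\log n)^2\sup H^2.\tag{B.1}$$

This is immediate if $\sup|H|\le1/\log n$. Otherwise, by (13), $|H|\ge1/(2\log n)$ on a set that confines $O(\log\log n)$ inputs to intervals of length of order $1/\log n$. Then $EH^2\ge\exp(-C(\log\log n)^2)$, and (B.1) follows because $H$ is uniformly bounded.

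Split the observations into $\tau_n+1$ groups according to their time modulo $\tau_n+1$. Within each group, the values of $H^2$ are independent. By the multiplicative Chernoff bound and (B.1), the probability that some group has mean below $\frac12EH^2$ is at most

$$(\tau_n+1)\exp(-c\,n\delta_n^2\log n).$$

The sum of these probabilities over the $\exp O(n\delta_n^2)$ members of the nets tends to zero, uniformly in $\theta$. This proves (16). ∎
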